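# When do a model and its data share their Sufficient Explanations? A sharp threshold for Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Sufficient Explanations can be computed for a data generating process or for a model fitted to it. We ask how accurate the model must be for the two to agree. Consider $p$ correlated Gaussian features and explanations of a fixed size $k$. We show that the critical error rate is $p^{-k/3+o(1)}$. Below it, on all but a vanishing fraction of instances, the Same Decision Probabilities of the model and of the data are close for all subsets of size at most $k$ at once. Above it, the model can explain almost every instance, correctly predicted ones included, by features that are independent of the label. We also determine the exact exponent of the fraction of affected instances at every polynomial error rate. For $k=1$ the result holds for every covariance matrix. For $k\ge2$ we assume that the smallest eigenvalue is $p^{-o(1)}$, and we show that removing this assumption would give the lower bound $(2n+1)/3$ for the dimension of Nikodym sets in $\mathbb R^n$.

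## 1 Introduction

A prediction can be explained by scoring the features, by giving a rule, or by exhibiting a few feature values that nearly determine the outcome. Probabilistic Sufficient Explanations (Wang et al., 2021) are of the last kind. A set $S$ is sufficient at an instance $x$ if the outcome is likely to be the same under the law of the data given $X_S=x_S$. Amoukou and Brunel (2022) extended this notion to regression and to continuous, dependent features. Their procedure accepts either the observed response or the output of a model.

This leaves the user with two explanations of each instance, and it is tempting to identify them when the model is accurate. For one subset fixed in advance this is justified, since conditioning does not increase the average error. An explanation, however, is chosen among about $p^k$ subsets after the instance has been seen. The search may find precisely a subset whose conditional law concentrates on the rare inputs where the model is wrong.

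In this paper, we measure this effect for Gaussian features, the setting of the synthetic benchmark of Amoukou and Brunel. Table 1 places the answer between two elementary cases.

*Table 1: Error rate below which explanations of size $k$ transfer from model to data, in the worst case over each class.*

| Law of the features | Critical error rate | Where |
|---|---|---|
| Independent | does not depend on $p$ | Section 4.1 |
| Gaussian (well conditioned if $k\geq2$) | $p^{-k/3+o(1)}$ | Corollary 4.3, Theorem 5.1 |
| Arbitrary | of order $p^{-k}$ | Section 4.1 |

Our main contribution is a maximal inequality for Gaussian conditional expectations (Theorem 4.2), which requires no regularity of the model or of the data. We then build classifiers that attain its exponent at every polynomial error rate (Theorem 5.1). Finally, we relate the remaining case, $k\ge2$ with nearly singular covariance, to the Nikodym problem (Proposition 5.2).

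## 2 Motivations and Related works

For feature attributions, stability under a change of model is well studied. Miroshnikov et al. (2021) treat conditional game values in $L^2$ of the data law, and Lin et al. (2023) bound the effect of model perturbations on removal-based attributions. Two recent works pass from prediction error to explanation error: Wang et al. (2026) for a local importance measure, and arXiv:2612.43029, with sharp guarantees, for global feature importance. Our question is the same, but it concerns a maximum over subsets that varies with the instance. Applying a fixed-subset bound to each subset requires an error of order $p^{-k}$, and we know of no better published guarantee for correlated Gaussian features.

On the negative side, Slack et al. (2020) fool LIME and SHAP by altering the model on the artificial inputs that these methods query. Sufficient Explanations only use the true conditional law. Our examples show that this protection has a precise limit.

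The consistency theorem of Amoukou and Brunel (2022) addresses a different error, that of estimating the Same Decision Probability of one response in fixed dimension. Here all probabilities are exact, so a larger explanation sample does not remove the effect.

Mathematically, the closest results concern directional maximal functions. Conditioning a Gaussian vector on one feature is an average over a hyperplane. For Lebesgue measure, $p$ arbitrary directions cost only a logarithmic factor, both in the plane (Katz, 1999) and for hyperplanes in a fixed dimension (Di Plinio and Parissis, 2021). In Gaussian space of unbounded dimension the cost turns out to be a power of $p$, which we determine.

We borrow several tools. The $TT^*$ argument and the counting of scales in Lemma A.3 are in the spirit of Katz's work. The exponent comes from combining the hypercontractive inequalities of Nelson (1973) and Borell (1982). We also use Legendre kernels of high order (Tsybakov, 2009) and the near uniformity of a Gaussian modulo a fine lattice (Micciancio and Regev, 2007). Our extremal covariance is that of a two-level generalized random energy model (Derrida, 1985).

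## 3 Comparing the Sufficient Explanations of two responses

Let $X\in\mathbb R^p$, $p\ge2$, be the features, $Y$ the response and $Y'$ the output of a model. A decision is an interval $I$. It is $\{y\}$ in classification and $[y-\sqrt t,y+\sqrt t]$ in regression, and it may depend on the instance. We first recall the objects of Amoukou and Brunel (2022).

**Definition 3.1 (Sufficient Explanations).** The Same Decision Probability of $S\subset[p]$ is
$$SDP_S(Y;x,I)=P(Y\in I\mid X_S=x_S).$$
A Sufficient Explanation at level $\pi$ is an inclusion-minimal set $S$ with $SDP_S\ge\pi$. Those of smallest size are the Minimal Sufficient Explanations (M-SE). The Local eXplanatory Importance (LXI) of a feature, taken here over the M-SE, is the proportion of them that contain it.

**Definition 3.2 (Model error and explanation gap).** The local error and the error of the model are
$$f(x)=\sup_I\big|P(Y\in I\mid X=x)-P(Y'\in I\mid X=x)\big|,\qquad \varepsilon=Ef(X).$$
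The explanation gap at size $k$ is
$$\Delta_k(x)=\max_{|S|\le k}\ \sup_I\big|SDP_S(Y;x,I)-SDP_S(Y';x,I)\big|.$$

We have $\varepsilon\le P(Y\ne Y')$, with equality when both are functions of $X$.

Suppose that $\Delta_k(x)<\lambda$. Then every explanation of the model of size at most $k$ has SDP at least $\pi-\lambda$ for the data, however it was selected. Suppose also that no $SDP_S(Y;x,I)$ with $|S|\le k$ is within $\lambda$ of $\pi$. Then the two responses have the same Sufficient Explanations of size at most $k$. If there is at least one, they also have the same M-SE and LXI.

**Definition 3.3 (Maximal function).** For measurable $f:\mathbb R^p\to[0,1]$, let
$$M_kf(x)=\max_{|S|\le k}E[f(X)\mid X_S=x_S].$$

The tower property gives $\Delta_k\le M_kf$ for the local error $f$. For a real-valued predictor that is only close to $Y$, one takes instead $f=P(|Y-Y'|>r\mid X)$. An SDP of $Y'$ at radius $\sqrt t$ then exceeds the SDP of $Y$ at radius $\sqrt t+r$ by at most $M_kf$. In both cases it suffices to bound $M_kf$.

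## 4 Transfer of Sufficient Explanations via a maximal inequality

### 4.1 Independent features and arbitrary features

For independent features, Lemma A.4 with $r=2$ gives $P(M_kf\ge\lambda)\le2^k\varepsilon/\lambda^2$.

For an arbitrary law, Markov's inequality and a union bound give $P(M_kf\ge\lambda)\le(p+1)^k\varepsilon/\lambda$. The order $p^k$ cannot be improved. For $p>k$, let $X$ be the all-ones vector with probability $\varepsilon=1/\binom pk$, and otherwise the indicator of a uniform $k$-subset. If $f$ is the indicator of the all-ones vector, then $M_kf\ge1/2$ almost surely.

### 4.2 Gaussian features

**Assumption 4.1.** $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal. We write $\sigma$ for its smallest eigenvalue.

A strictly increasing transformation of each feature changes none of the quantities above, so Gaussian copulas with continuous marginals are also covered. The benchmark covariance $0.8J_p+5I_p$ of Amoukou and Brunel has $\sigma=5/5.8$ after standardization, for every $p$.

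**Theorem 4.2.** *For every $k\ge1$ and $\delta>0$ there is $C=C(k,\delta)$ with the following property. Under Assumption 4.1 with $\sigma>0$, let $f:\mathbb R^p\to[0,1]$ have mean $\varepsilon>0$. Then for all $\lambda\in(0,1]$ and $u\in[\frac14,\frac12]$,*
$$P\big(M_kf(X)\ge\lambda\big)\le C(\lambda\sigma)^{-C}\Big(\frac p\varepsilon\Big)^{\delta}\,p^{ku}\,\varepsilon^{4u(1-u)}.\tag{4.1}$$
*For $k=1$, the bound holds with $\sigma$ replaced by $1$, for every $\Sigma$, singular or not.*

At $u=1/4$ the main factor is $(p^k\varepsilon^3)^{1/4}$. The cube can be understood as follows. Let $Q$ be the Ornstein–Uhlenbeck smoothing of $f$ with correlation $1/2$. The event $Q>\eta$ has probability at most $\varepsilon/\eta$. On its complement, a reverse hypercontractive estimate bounds the contribution of each subset by roughly $\eta^3$. The total $\varepsilon/\eta+p^k\eta^3$ can be made small exactly when $\varepsilon\ll p^{-k/3}$.

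This argument applies to translates of the Gaussian measure. Conditional laws are singular, and most of the proof, given in the Appendix, goes into reducing them to translates.

### 4.3 The fraction of affected instances

Maximizing $4u(1-u)a-u$ over $u\in[\frac14,\frac12]$ and taking the positive part gives
$$\beta(a)=\begin{cases}0,&0<a\le1/3,\\[2pt](3a-1)/4,&1/3\le a\le1/2,\\[2pt](4a-1)^2/(16a),&a\ge1/2.\end{cases}$$
The right side of (4.1) increases with $\varepsilon$ when $\delta<3/4$, and $\delta$ is arbitrary. We obtain:

**Corollary 4.3.** *Fix $k$, $\lambda$ and $a>0$, and let $p\to\infty$ under Assumption 4.1. Suppose that $k=1$ or $\sigma\ge p^{-o(1)}$. If the model error satisfies $\varepsilon\le p^{-ka+o(1)}$, then*
$$P\big(\Delta_k(X)\ge\lambda\big)\le p^{-k\beta(a)+o(1)}.$$
*In particular, $\Delta_k(X)\to0$ in probability when $a>1/3$.*

## 5 Extremal models

We study two synthetic models, with proofs in the Appendix.

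**Groups of correlated noise variables.** The first shows that $\beta$ is the exact exponent.

**Theorem 5.1.** *Fix $k\ge1$, $a\ge1/3$ and $\pi\in(1/2,1)$. For all large $p$, there are Gaussian features with $\sigma=\min\{\frac13,\frac1{4a+1}\}$, two functions $Y,Y'$ of $X$ with values $\pm1$, and a set $\mathcal C$ of instances such that:*

1. *$P(Y\ne Y')\le p^{-ka+o(1)}$.*
2. *$P(X\in\mathcal C)\ge p^{-k\beta(a)-o(1)}$, and $P(X\in\mathcal C)\to1$ if $a=1/3$.*
3. *On $\mathcal C$, we have $Y'=Y$ and $\Delta_k\ge1/2-o(1)$.*
4. *On $\mathcal C$, $Y$ has exactly one Sufficient Explanation. The M-SE of $Y'$ have size at most $k$ and are all disjoint from it.*

On $\mathcal C$, each feature that determines the label thus has LXI $1$ for the data and LXI $0$ for the model. Ties at the level $\pi$ play no role, since all the SDPs of $Y$ of size at most $k$ equal $1/2$.

At the threshold $a=1/3$, the noise variables form about $p^{1/9}$ groups of about $p^{8/9}$ features, with correlation $2/3$ inside each group. The model errs only when some group averages are unusually large. A typical instance has no such group. It does contain features so large that, viewed alone, they make a large group average almost certain.

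**Collinear features.** The second model shows what would be needed to drop $\sigma$ from (4.1) for $k\ge2$. Call a bounded set $\mathcal K\subset\mathbb R^n$ a Nikodym set if every point of $[0,1]^n$ lies on a line that contains a unit segment of $\mathcal K$.

**Proposition 5.2.** *Suppose that, for $k=n-1$, inequality (4.1) holds for every $\Sigma$ with $\sigma$ replaced by $1$. Then every Nikodym set in $\mathbb R^n$ has lower Minkowski dimension at least $(2n+1)/3$.*

For large $n$, the published bounds that we know for the Kakeya and Nikodym problems grow at most like about $0.6n$ (see Katz and Tao, 2002).

## 6 Conclusion

For Gaussian features, we have determined the accuracy at which short Sufficient Explanations of a model become explanations of the data, and how fast the fraction of exceptions decays beyond it. Correlated noise variables raise the required accuracy polynomially in $p$, even with a well-conditioned covariance. The exponent is one third of the distribution-free one. These are worst-case statements for fixed $k$, and our constants are too large for numerical use. We have not settled the case of $k\ge2$ with a nearly singular covariance.

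# Appendix

## A Proofs

### A.1 Main tools

Throughout, $G$ is a standard Gaussian vector and $\varphi$ is the standard normal density. We write $\varphi_s$ for the density of $\mathcal N(0,s^2I)$ in the relevant dimension. Conditional expectations are integrals against the usual Gaussian conditional laws. The constant $C$ depends only on $k$ and $\delta$ and may change from line to line. We use the bound $P(|\mathcal N(0,1)|>t)\le e^{-t^2/2}$.

Let $Th(g)=Eh(\frac12g+\frac{\sqrt3}2G)$ and $\|h\|_q=(Eh(G)^q)^{1/q}$ for $h\ge0$. At correlation $1/2$, the inequalities of Nelson (1973) and Borell (1982) state that, in every dimension,
$$\|Th\|_q\le\|h\|_{(q+3)/4}\quad(q\ge1),\qquad\|Th\|_{-n}\ge\|h\|_{(3-n)/4}\quad(0<n<3).\tag{A.1}$$

### A.2 Proof of Theorem 4.2

We may assume $\delta<1/2$. We may also assume $\varepsilon<\lambda$, since (4.1) is trivial otherwise. The empty set then does not contribute to $\{M_kf\ge\lambda\}$. Put
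$$R=\sqrt{2\ln(p^2/\varepsilon)}>1,\qquad\text{so that}\quad e^{-R^2/2}=\varepsilon/p^2 .$$

A *translation scheme* consists of a random element $U$ independent of $G$, a measurable function $F(g,z)\in[0,1]$, a finite set of vectors $V$, and a number $\theta\in(0,1]$. We write $EF=EF(G,U)$ and
$$\mathcal A=\big\{(g,z):\ \exists v\in V,\ \ EF(v+G,z)\ge\theta\ \text{ and }\ \langle v,g\rangle\ge|v|^2-1\big\}.$$

The next proposition controls any such scheme. The two lemmas reduce the theorem to it.

**Proposition A.1.** *For every translation scheme and $u\in[\frac14,\frac12]$,*
$$P((G,U)\in\mathcal A)\le C\theta^{-C}|V|^{u+\delta}(EF)^{4u(1-u)-\delta}.$$

**Lemma A.2.** *If $\sigma>0$, there is a scheme with $EF\le C\varepsilon^{1-\delta}$, $|V|\le Cp^k(R/\sigma)^C$ and $\theta\ge\lambda(\sigma/R)^C/C$ such that*
$$P(M_kf\ge\lambda)\le\varepsilon+2P((G,U)\in\mathcal A).$$

**Lemma A.3.** *For every $\Sigma$, there is a scheme with $EF=\varepsilon$, $|V|\le3pR$ and $\theta\ge\lambda/(CR^{13})$ such that*
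$$P(M_1f\ge\lambda)\le CR^{27}\varepsilon/\lambda^2+P((G,U)\in\mathcal A).$$

Insert either scheme in Proposition A.1. Since $R^C\le C'(p/\varepsilon)^\delta$ and $\varepsilon\le\varepsilon^{4u(1-u)}$, we get (4.1) with $(k+3)\delta$ in place of $\delta$. In the case of Lemma A.3, $\sigma$ does not appear. This proves Theorem 4.2.

To prove the three statements we need two elementary lemmas.

**Lemma A.4.** *Let $U_1,\dots,U_p$ be independent, let $h=h(U)\ge0$ be bounded, and let $r>1$. With $c_r=1-(1-1/r)^{r-1}\in(0,1)$,*
$$E\max_{|S|\le k}E[h\mid U_S]^r\le c_r^{-k}Eh^r.$$

*Proof.* For $t\ge0$ we have $\max(1,c_rt^r)\le t^r-r(t-1)$. The first bound is convexity. The second holds because $r(t-1)/t^r$ has maximum $1-c_r$. Taking $t=h/Eh$ gives $E\max\{(Eh)^r,c_rh^r\}\le Eh^r$.

Let $E_i$ integrate out $U_i$. By this inequality, the monotone, positively homogeneous map $L_ih=\max(E_ih,c_r^{1/r}h)$ does not increase the $L^r$ norm. Finally, $L_1\cdots L_ph\ge c_r^{|S|/r}E[h\mid U_S]$ for every $S$. ∎

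**Lemma A.5.** *In a metric space with at most $p$ points, one can orient all pairs so that the lengths of the pairs leaving any point lie in at most $3\log_2p$ intervals $(2^m,2^{m+1}]$, $m\in\mathbb Z$.*

*Proof.* Let $n_i(m)$ be the number of points within distance $2^m$ of $i$. If $d(i,j)\in(2^m,2^{m+1}]$, orient the pair as $i\to j$ with $n_i(m-1)\le n_j(m-1)$. The two balls of radius $2^{m-1}$ are disjoint and lie within $2^{m+2}$ of $i$. Hence $n_i(m+2)\ge2n_i(m-1)$. The nonnegative numbers $\log_2[n_i(m+2)/n_i(m-1)]$ sum over $m$ to at most $3\log_2p$. ∎

#### Proof of Proposition A.1

Fix $z$ and put $\varepsilon_z=EF(G,z)$. If $\varepsilon_z=0$, no $v$ qualifies. Otherwise $Q=T[F(\cdot,z)]$ is positive. Let $q=3u/(1-u)\in[1,3]$ and $n=3-\delta$, so that $u=q/(q+3)$. Since $F\le1$, the first inequality of (A.1) gives, for every $\eta>0$,
$$P(Q(G)>\eta)\le\eta^{-q}\varepsilon_z^{4u}.$$

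Suppose that $EF(v+G,z)\ge\theta$. We have $Q(2v+g)=T[F(v+\cdot,z)](g)$ and $F^{\delta/4}\ge F$. The second inequality of (A.1) therefore gives
$$E\,Q(2v+G)^{-n}\le\theta^{-4n/\delta}.$$
The density of $2v+G$ with respect to the law of $G$ is $e^{2\langle v,g\rangle-2|v|^2}$. It is at least $e^{-2}$ when $\langle v,g\rangle\ge|v|^2-1$. Hence
$$P\big(Q(G)\le\eta,\ \langle v,G\rangle\ge|v|^2-1\big)\le e^2P(Q(2v+G)\le\eta)\le e^2\theta^{-4n/\delta}\eta^n.$$

Sum over $v$, add the bound on $P(Q>\eta)$, and choose $\eta$ to make the two terms equal. With $u'=q/(q+n)$, this gives
$$P((G,z)\in\mathcal A)\le2\big(e^2\theta^{-4n/\delta}|V|\big)^{u'}\varepsilon_z^{4u(1-u')}.$$
Here $u\le u'\le u+\delta/4$, so the exponent of $\varepsilon_z$ lies in $[4u(1-u)-\delta,\,1]$. Averaging over $z=U$ with Jensen's inequality completes the proof. ∎

#### Proof of Lemma A.2

The residues of the features modulo a fine lattice are almost independent variables. Once the residues in $S$ are fixed, the rest of the conditioning on $X_S$ is comparable to a translation.

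**The scheme.** Put $B=kR/\sigma$, $s=1/(6kB^2)$ and $w=s/R$. Since $s^2<\sigma$, we can write
$$X=\Gamma G+s\xi,\qquad\Gamma=(\Sigma-s^2I)^{1/2},$$
with $G,\xi$ independent standard Gaussian vectors of $\mathbb R^p$. Let $D=X\bmod w\in[0,w)^p$, and let $U$ be uniform on $[0,w)^p$ and independent of $G$.

Given $G=g$, the density of $D$ with respect to the law of $U$ is $\prod_i\Theta(z_i-(\Gamma g)_i)$, where $\Theta(t)=\sum_{m\in\mathbb Z}w\varphi_s(t+mw)$. By Poisson summation,
$$|\Theta-1|\le2\sum_{m\ge1}e^{-19m^2R^2}\le\frac1{2p}.$$
So the law of $(G,D)$ has density at most $2$ with respect to that of $(G,U)$. For the same reason, the function
$$F_0(g,z)=\frac12\sum_{x\in z+w\mathbb Z^p}f(x)\,w^p\varphi_s(x-\Gamma g)$$
takes values in $[0,1]$. Its mean is $EF_0(G,U)=\varepsilon/2$. Define
$$F_S(g,z)=E[F_0(g,U)\mid U_S=z_S],\qquad F=\max_{|S|\le k}F_S.$$
Apply Lemma A.4 for each $g$ with $r=1/(1-\delta)$. This gives $EF^r\le C\varepsilon$, hence $EF\le C\varepsilon^{1-\delta}$.

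Let $\Gamma_S$ consist of the rows of $\Gamma$ indexed by $S$, and set
$$V=\{\Gamma_S^\top\hat b:\ 1\le|S|\le k,\ \hat b\in s\mathbb Z^S,\ |\hat b|\le B\},\qquad\theta=\frac\lambda{4e}(w\varphi(0))^k.$$
Then $|V|\le(2p)^k(3B/s)^k$, so the scheme has the stated parameters.

With probability at least $1-\varepsilon$, all the $|X_i|$ and $|\xi_i|$ are at most $R$. It remains to show that, on this event, $M_kf(X)\ge\lambda$ implies $(G,D)\in\mathcal A$.

**Choice of the translation.** Fix such an outcome $X=x$, and a set $S$ with $1\le|S|\le k$ and $E[f\mid X_S=x_S]\ge\lambda$. Let $\Sigma_S$ be the covariance of $X_S$, and put $b=\Sigma_S^{-1}x_S$ and $A=\langle b,x_S\rangle$. The norms $|x_S|$, $|b|$ and $|\xi_S|$ are at most $B$. Round the coordinates of $b$ toward zero to get $\hat b\in s\mathbb Z^S$, and let $v=\Gamma_S^\top\hat b\in V$.

We have $|v|^2=\hat b^\top(\Sigma_S-s^2I)\hat b$ and $\|\Sigma_S\|\le k$. Therefore
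$$\big||v|^2-A\big|\le k\cdot s\sqrt k\cdot2B+s^2B^2\le3ksB^2=\tfrac12.\tag{A.2}$$
Let $(g,\zeta)$ be any pair with $\Gamma_Sg+s\zeta=x_S$ and $|\zeta|\le2B$. Then $\langle v,g\rangle=\langle\hat b,x_S\rangle-s\langle\hat b,\zeta\rangle$, so
$$|\langle v,g\rangle-A|\le s\sqrt kB+2sB^2\le\tfrac12.\tag{A.3}$$
In particular, $\langle v,G\rangle\ge|v|^2-1$ at the fixed outcome.

**The translated mean.** Let $z=x\bmod w$. Keeping one term of the lattice sum in the coordinates of $S$ gives
$$F_S(g,z)\ge\frac{w^k}2\int f(x_S,y)\,\varphi_s\big((x_S,y)-\Gamma g\big)\,dy.$$
Let $(G',\xi',X')$ be a fresh copy of $(G,\xi,X)$, and let $\varrho_S$ be the density of $X_S$. Then
$$EF(v+G',z)\ge E\big[F_S(G',z)e^{\langle v,G'\rangle-|v|^2/2}\big]\ge\frac{w^k}2\varrho_S(x_S)\,E\big[f(X')e^{\langle v,G'\rangle-|v|^2/2}\,\big|\,X'_S=x_S\big].$$
Since $\det\Sigma_S\le1$, we have $\varrho_S(x_S)\ge\varphi(0)^ke^{-A/2}$.

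Given $X'_S=x_S$, the vector $\xi'_S$ is Gaussian with mean $sb$ and covariance at most $I$. Thus $|\xi'_S|\le sB+\sqrt kR\le2B$, except with conditional probability at most $pe^{-R^2/2}\le\lambda/2$. When $|\xi'_S|\le2B$, the exponential factor is at least $e^{A/2-1}$ by (A.2) and (A.3).

The conditional expectation is therefore at least $\frac\lambda2e^{A/2-1}$. This gives $EF(v+G',z)\ge\theta$, as required. ∎

#### Proof of Lemma A.3

We distinguish two cases, according to whether $E[f\mid X_i=t]$ stays large on average near the observed value. The first case gives a translation, and the second is handled by orthogonality.

**Setup.** Write $X_i=\langle\omega_i,G\rangle$ with unit vectors $\omega_i$, and view $f$ as a function of $G$. After deleting duplicates, we may assume $\omega_i\ne\pm\omega_j$ for $i\ne j$. Let $\rho_{ij}=\langle\omega_i,\omega_j\rangle$, let $\varsigma_{ij}\in\{\pm1\}$ be its sign, and put
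$$d_{ij}=\min_\pm|\omega_i\pm\omega_j|=\sqrt{2(1-|\rho_{ij}|)}.$$
This is a metric. The event
$$\Omega=\{|X_i|\le R\ \text{ and }\ |X_i-\varsigma_{ij}X_j|\le Rd_{ij}\ \text{ for all }i,j\}$$
has probability at least $1-p^2e^{-R^2/2}=1-\varepsilon$. Put
$$N=\lceil R^6\rceil,\qquad K=1+(N+1)^2,\qquad J=[-1/R,1/R],$$
$$f_i(t)=E[f\mid X_i=t],\qquad\bar f_i(t)=\frac R2\int_Jf_i(t+h)\,dh.$$

**Large local averages.** Take $U$ constant, $F=f$, $\theta=\varphi(2)\lambda/(RK)$, and $V=\{t\omega_i:\ t\in\mathbb Z,\ |t|\le R,\ i\le p\}$.

Suppose that $\Omega$ holds and that $\bar f_i(X_i)\ge\lambda/(2K)$ for some $i$. Round $X_i$ toward zero to an integer $t$, and let $v=t\omega_i$. Then $\langle v,G\rangle=tX_i\ge|v|^2$. The mean of $f$ under $\mathcal N(v,I)$ is $\int f_i(y)\varphi(y-t)\,dy$. This is at least $\theta$, because $X_i+J\subset[t-2,t+2]$. So $(G,U)\in\mathcal A$.

**Small local averages.** Let $A_i\subset\Omega$ be the event that $i$ is the first index with $f_i(X_i)\ge\lambda$ and $\bar f_i(X_i)<\lambda/(2K)$. These events are disjoint. It suffices to show that
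$$\mu:=\sum_iP(A_i)\le CK^2R^3\varepsilon/\lambda^2.\tag{A.4}$$

Let $P_m$ be the Legendre polynomials, and define on $J$
$$\kappa(h)=R\sum_{m=0}^N(m+\tfrac12)P_m(0)P_m(Rh).$$
By orthogonality, $\int_J\psi\kappa=\psi(0)$ for every polynomial $\psi$ of degree at most $N$. Since $|P_m|\le1$ on $[-1,1]$, we also have $|\kappa|\le R(N+1)^2/2$. Thus the signed measure $\nu=\delta_0-\kappa(h)\,dh$, where $\delta_0$ is the unit mass at $0$, annihilates these polynomials and has total variation at most $K$.

For $h\in J$, let $g_i^h$ be the density of the measure $P(A_i\cap\{X_i+h\in\cdot\})$ with respect to $\mathcal N(0,1)$. The function $g_i^0$ is at most $1$ and vanishes outside $[-R,R]$. Moreover $g_i^h(t)=g_i^0(t-h)\varphi(t-h)/\varphi(t)\le e^{3/2}$. Hence $\|g_i^h\|_2^2\le e^{3/2}P(A_i)$.

Define $H_i=\int g_i^h\,d\nu(h)$. For every locally bounded measurable $\psi$,
$$E[H_i(X_i)\psi(X_i)]=E\Big[\mathbf 1_{A_i}\int\psi(X_i+h)\,d\nu(h)\Big].$$
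So $H_i$ is orthogonal to the polynomials of degree at most $N$. Taking $\psi=f_i$ gives
$$E[fH_i(X_i)]\ge E\big[\mathbf 1_{A_i}\big(f_i(X_i)-K\bar f_i(X_i)\big)\big]\ge\tfrac\lambda2P(A_i).$$
By Cauchy–Schwarz, $\lambda^2\mu^2/4\le\varepsilon\,E(\sum_iH_i(X_i))^2$. Therefore (A.4) will follow from
$$\sum_{i,j}\big|E[H_i(X_i)H_j(X_j)]\big|\le CK^2R^3\mu.\tag{A.5}$$

**Diagonal and distant pairs.** We have $EH_i(X_i)^2\le CK^2P(A_i)$, which handles the diagonal.

If $d_{ij}>R^{-2}$, then $|\rho_{ij}|^N\le e^{-Nd_{ij}^2/2}\le e^{-R^2/2}\le1/p$. The Hermite expansions of $H_i$ and $H_j$ start above degree $N$, so
$$|E[H_i(X_i)H_j(X_j)]|\le CK^2p^{-1}\sqrt{P(A_i)P(A_j)}.$$
These terms sum to at most $CK^2\mu$.

**Close pairs.** We claim that, for every $i$, every $r>0$ and all $h,h'\in J$,
$$\sum_{j:\ r<d_{ij}\le\min(2r,R^{-2})}E\big[g_i^h(X_i)\,g_j^{h'}(X_j)\big]\le CR\,P(A_i).\tag{A.6}$$

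Let $G'$ be an independent copy of $G$, with features $X'$. For an index $j$ in the sum, put
$$\rho=|\rho_{ij}|,\qquad\tau=\sqrt{1-\rho^2}\in[r/\sqrt2,\,2r],\qquad x=X_i+h,\qquad y=\varsigma_{ij}(X'_j+h').$$
The formula for the bivariate normal density shows that the $j$-th term equals
$$E\Big[\mathbf 1_{A_i}(G)\,\mathbf 1_{A_j}(G')\,\frac{\varphi_\tau(y-\rho x)}{\varphi(y)}\Big].$$
When $G$ and $G'$ both lie in $\Omega$, we have
$$|y-X_i'|\le2/R,\qquad|y-X'_i-\varsigma_{ij}h'|\le2rR,\qquad(1-\rho)|x|\le d_{ij}^2R\le2rR.$$
The first bound and $|X_i'|\le R$ give $\varphi(y)\ge e^{-4}\varphi(X'_i)$. Together with the other two, this yields
$$\frac{\varphi_\tau(y-\rho x)}{\varphi(y)}\le\frac{e^4}{r\,\varphi(X_i')}\sum_\pm\exp\Big(-\frac{(|X_i'\pm h'-x|-4rR)_+^2}{8r^2}\Big).$$

The right side does not depend on $j$, and $\sum_j\mathbf 1_{A_j}(G')\le1$. When we take the expectation over $G'$, the density of $X_i'$ cancels the factor $1/\varphi(X'_i)$. Each remaining Lebesgue integral is at most $8rR+6r$. This proves (A.6).

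Now orient the pairs by Lemma A.5. For each $i$, sum (A.6) over the at most $3\log_2p\le3R^2$ dyadic values of $r$ that occur among the pairs leaving $i$. Then integrate against $|\nu|\otimes|\nu|$ and sum over $i$. By symmetry, the close pairs contribute at most $CK^2R^3\mu$ to (A.5). ∎

### A.3 Proof of Theorem 5.1

**Parameters.** Put
$$(\rho,\alpha)=\Big(\frac23,\frac{1-2a}3\Big)\ \text{ if }a\le\frac12,\qquad(\rho,\alpha)=\Big(\frac{4a}{4a+1},0\Big)\ \text{ if }a\ge\frac12.$$
Let $s=\sqrt{a+\alpha}$ and $z=\sqrt{\beta(a)+\alpha}>0$. In both cases,
$$s=\rho z+\sqrt{\rho(1-\rho)(1-\alpha)}.\tag{A.7}$$
Indeed, in the first case $z=s/2$ and $1-\alpha=2s^2$. In the second case, $z=(4a-1)/(4\sqrt a)$ and $\sqrt{\rho(1-\rho)}=2\sqrt a/(4a+1)$. Set
$$L=\sqrt{2\ln p},\qquad m=\lfloor p^\alpha\rfloor,\qquad n=\lfloor p^{1-\alpha}/(4k)\rfloor.$$

**One block.** A block consists of the $mn$ features
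$$X_{g,j}=\sqrt\rho\,Z_g+\sqrt{1-\rho}\,\xi_{g,j},\qquad g\le m,\ j\le n,$$
where the $Z_g$ and $\xi_{g,j}$ are independent standard normal variables. The rescaled group average $\hat Z_g=\frac1{n\sqrt\rho}\sum_jX_{g,j}$ has variance $v_n=1+\frac{1-\rho}{\rho n}\le2$, and $v_n\to1$.

We say that the block *fires* if $\max_g\hat Z_g>sL-3\sqrt L$. By a union bound, this has probability at most $p^{\alpha-s^2+o(1)}=p^{-a+o(1)}$.

We call a feature *extreme* if $\sqrt\rho X_{g,j}\ge sL-2\sqrt L$. Given $X_{g,j}$, the variable $\hat Z_g$ is Gaussian with mean $v_n\sqrt\rho X_{g,j}$ and variance at most $2$. So for large $p$, given the value of one extreme feature, the block fires with probability at least $1-e^{-L/4}$.

By (A.7), the block contains an extreme feature whenever both of the following hold:

- some group has $Z_g\ge zL-\sqrt L$;
- in the first such group, some $\xi_{g,j}\ge\sqrt{1-\alpha}\,L-\sqrt L$.

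For fixed $c>0$, the Gaussian tail satisfies $p^{c^2}P(\mathcal N(0,1)\ge cL-\sqrt L)\to\infty$. Hence the first event has probability at least $1-\exp(-w_pp^{-\beta(a)})$ for some $w_p\to\infty$. The second has conditional probability tending to $1$. The block therefore contains an extreme feature with probability at least $p^{-\beta(a)-o(1)}$, and with probability tending to $1$ if $a=1/3$.

**The two classifiers.** Take $2k$ independent blocks, $k$ for each label $y=\pm1$. They use at most $p/2$ features. Complete them with independent standard normal features, so that $\sigma=1-\rho$. Let $S^\star$ be a set of $k+1$ of the added features, and put
$$Y=\prod_{i\in S^\star}\operatorname{sign}X_i,$$
with $\operatorname{sign}0=1$. Let $E_y$ be the event that all the blocks of label $y$ fire. Define $Y'=y$ on $E_y\setminus E_{-y}$, and $Y'=Y$ elsewhere. Then $P(E_y)\le p^{-ka+o(1)}$, which gives item 1.

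Let $\mathcal C$ be the event that neither $E_1$ nor $E_{-1}$ occurs and that every block of label $Y$ contains an extreme feature. Item 2 follows, because $Y$ is independent of the blocks and $\beta(a)<a$.

At $x\in\mathcal C$ we have $Y'=Y=y$. Let $S$ contain one extreme feature from each block of label $y$. Then
$$SDP_S(Y';x,\{y\})\ge(1-e^{-L/4})^k-P(E_{-y})=1-o(1).$$
For $Y$, the SDP of a set is $1$ if the set contains $S^\star$, and $1/2$ otherwise. This proves item 3. It also shows that $S^\star$ is the only Sufficient Explanation of $Y$, and that the M-SE of $Y'$ have size at most $k$.

Finally, let $|S'|\le k$. Then $S'\cap S^\star$ is a proper subset of $S^\star$. So $X_{S'\cap S^\star}$ is independent of $(Y,X_{[p]\setminus S^\star})$, hence of $(Y',X_{S'\setminus S^\star})$. Deleting $S'\cap S^\star$ therefore leaves the SDP of $Y'$ unchanged, and a Sufficient Explanation of $Y'$ of size at most $k$ cannot meet $S^\star$. This proves item 4. ∎

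### A.4 Proof of Proposition 5.2

In this proof, constants depend on $n$ and $\mathcal K$. Let $G\sim\mathcal N(0,I_n)$ and let $m$ be a large integer. Take as features the standardized variables
$$G_j-\frac lmG_i,\qquad i\ne j,\quad l\in\mathbb Z,\ |l|\le m.$$
There are $p=O(m)$ of them, and they determine $G$.

Given $x\in[0,1]^n$, scale the direction $e$ of its line so that $e_i=1=\max_j|e_j|$ for some $i$. For each $j\ne i$, choose $|l_j|\le m$ with $|l_j/m-e_j|\le1/m$. Fixing the corresponding $n-1$ features at their values for $G=x$ confines $G$ to a line through $x$ whose direction is within $O(1/m)$ of $e$. Since $\mathcal K$ is bounded, this line contains a unit segment that lies in a fixed ball and within distance $C_0/m$ of $\mathcal K$.

Let $f$ be the indicator that $G$ lies in the closed $C_0/m$-neighborhood of $\mathcal K$. Then $M_{n-1}f\ge\lambda$ on $\{G\in[0,1]^n\}$, for some $\lambda>0$ that does not depend on $m$. The assumed inequality, with $u=1/4$ and arbitrary $\delta$, gives
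$$Ef\ge m^{-(n-1)/3-o(1)}.$$
The Lebesgue measure of the neighborhood is at least $Ef$. Hence the lower Minkowski dimension of $\mathcal K$ is at least $n-\frac{n-1}3=\frac{2n+1}3$. ∎
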